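# Optimal Gradient Complexity of Robust Nonlinear Least Squares Problems via Lazy Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of gradient evaluations needed to find an $\epsilon$ minimax critical point of a robust nonlinear least squares problem with $r$ noise parameters of tolerance $\delta$. Chen and Kelley proved the bound $O(\epsilon^{-2}+\delta^2r\epsilon^{-3})$. When $\delta\sqrt r$ and the problem constants are of order one, results for composite and minimax problems give $O(\min\{r\epsilon^{-2},\epsilon^{-5/2}\})$. We reduce this to
$$O\big(\epsilon^{-2}+\min\{\sqrt r\,\epsilon^{-7/4},\ \epsilon^{-5/2}\}\big)$$
by a method that seldom recomputes the Jacobian. If Jacobians are counted separately, $O(\epsilon^{-3/2})$ of them and $O(\epsilon^{-2})$ gradients suffice. We prove matching lower bounds for all deterministic algorithms. They are sharp up to absolute constants, except for one logarithmic factor in a narrow range of $r$.

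**Keywords:** min-max optimization; nonlinear least squares problems; lazy Jacobians; evaluation complexity; lower bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, $C\in\mathbb R^{m\times r}$, $\delta>0$ and $\Omega=\{y\in\mathbb R^r:\|y\|_\infty\le\delta\}$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. When the data in $F$ are known only up to a perturbation $Cy$, a robust least squares solution is defined by
$$\min_x\max_{y\in\Omega}f(x,y):=\|F(x)-Cy\|^2.\tag{1.1}$$

Chen and Kelley [4] studied (1.1) for matrices $C$ with orthogonal columns. Their smoothing method finds an $\epsilon$ minimax critical point with $O(\epsilon^{-2}+\delta^2r\epsilon^{-3})$ function and gradient evaluations. Their main theorem states this bound for fixed $r$. The dependence on $r$ matters in large problems, where $r$ may be the number of observations. A gradient of $f$ costs one reverse sweep of automatic differentiation, whereas $C^\top F'(x)$ costs $r$ sweeps.

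Two other bounds follow from the literature. Composite methods need $O(\epsilon^{-2})$ Jacobians [3, 6], and hence $O(r\epsilon^{-2})$ gradients. The accelerated smoothing method of Kong and Monteiro [8] needs $O(\epsilon^{-5/2})$ gradients when $\delta\sqrt r$ is bounded. Pan, Zheng and Li [13] recently proved that the exponent $5/2$ is optimal for game stationarity in nonconvex-concave problems of unrestricted dimension.

We obtain the following results. They are stated here for $\delta\sqrt r\le1$ and problem constants of order one.

- For every matrix $C$, an $\epsilon$ minimax critical point can be found with $O(\epsilon^{-2})$ gradients and $O(1+\delta\sqrt r\,\epsilon^{-3/2})$ Jacobians.
- With gradients alone, $O(\epsilon^{-2}+\delta^{1/2}r^{3/4}\epsilon^{-7/4}+r)$ evaluations suffice. As $\epsilon\to0$, the leading term is that of the problem without noise and has no factor $r$.
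- When $C^\top F'$ is bounded, we determine the optimal deterministic gradient complexity and the optimal trade-off between gradients and Jacobians. A factor $\ln(1/\epsilon)$ is left open only for $r$ between $\epsilon^{-1/2}$ and a constant times $\epsilon^{-1/2}\ln^2(1/\epsilon)$.

### 1.1 Basic concepts

Put
$$g(x)=\|F(x)\|^2,\qquad c(x)=-2C^\top F(x),\qquad h(z)=\max_{y\in\Omega}\{y^\top z+\|Cy\|^2\}.$$
The function $h$ is convex, and the **value function** is
$$\varphi(x)=\max_{y\in\Omega}f(x,y)=g(x)+h(c(x)).$$
If $C$ has orthogonal columns, then $h(z)=\delta\|z\|_1+\delta^2\|C\|_F^2$, which gives the formula in [4]. The criticality measure of [3, 4] is
$$\chi(x)=\max_{\|s\|\le1}\big\{h(c(x))-h(c(x)+c'(x)s)-\nabla g(x)^\top s\big\}.$$
A pair $(x,y)$ is an **$\epsilon$ minimax critical point** if $\chi(x)\le\epsilon$ and $y$ maximizes $f(x,\cdot)$ over $\Omega$.

A **gradient evaluation** returns $f$, $\nabla_xf$ and $\nabla_yf$ at a point of $\mathbb R^n\times\Omega$. Since $C$ is known, this is equivalent to returning
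$$g(x),\qquad c(x),\qquad \nabla g(x)+c'(x)^\top y.$$
A **Jacobian evaluation** returns $F(x)$ and $F'(x)$. The matrix $c'(x)$ can also be obtained from the $r+1$ gradient evaluations with $y=0,\delta e_1,\dots,\delta e_r$.

As in [3, 4], only evaluations are counted. From §2 onwards, $O(\cdot)$, $\gtrsim$ and $\asymp$ hide absolute constants only, unless stated otherwise.

### 1.2 Example

Let $\delta\sqrt r$, the initial gap and the bounds on derivatives be of order one. The numbers of gradient evaluations compare as follows. Every entry in the last column is optimal up to a constant.

| $r$ | Smoothing [4] | Composite [3, 6] | Accelerated [8, 13] | This paper |
|---|---|---|---|---|
| $\epsilon^{-1/4}$ | $\epsilon^{-3}$ | $\epsilon^{-9/4}$ | $\epsilon^{-5/2}$ | $\epsilon^{-2}$ |
| $\epsilon^{-1/2}$ | $\epsilon^{-3}$ | $\epsilon^{-5/2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-2}$ |
| $\epsilon^{-1}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-5/2}$ | $\epsilon^{-9/4}$ |
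| $\epsilon^{-3/2}$ | $\epsilon^{-3}$ | $\epsilon^{-7/2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-5/2}$ |

Here $C$ has orthogonal columns, and the methods of [8, 13] are applied to $g(x)+y^\top c(x)$. Primal and dual residuals $\rho_x,\rho_y$ for that function give $\chi(x)\le\rho_x+2\delta\sqrt r\rho_y$.

In §2 we smooth the value function. In §3 we present the method and its complexity. In §4 we prove the lower bounds.

## 2. The value function and its smoothing

**Assumption 2.1.** The gradient $\nabla g$ is $L_0$-Lipschitz, the Jacobian $c'$ is $M$-Lipschitz, and $\varphi(x_0)-\inf\varphi\le\Delta$ at the initial point $x_0$. Here $L_0,M,\Delta>0$.

In [4], $F'^\top F$ and $F'$ have Lipschitz constants $L_1$ and $L_2$. This gives Assumption 2.1 with $L_0=2L_1$ and $M=2\|C\|L_2$. The next assumption is used only where stated.

**Assumption 2.2.** $\|c'(x)\|\le M$ for all $x$.

Set
$$D=\delta\sqrt r,\qquad H=DM,\qquad L=L_0+H.$$
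For every $y\in\Omega$, the function $g+y^\top c$ has an $L$-Lipschitz gradient. Throughout, $0<\epsilon\le\min\{L,\Delta\}$.

We use Nesterov's smoothing [11]. The conjugate $h^*$ is polyhedral with domain $\Omega$. Let
$$\mu=\epsilon/D^2,\qquad \omega(y)=h^*(y)+\tfrac\mu2\|y\|^2,\qquad h_\mu(z)=\max_{y\in\Omega}\{y^\top z-\omega(y)\}.$$
Then $h-\epsilon/2\le h_\mu\le h$. Put $\Psi=g+h_\mu\circ c$, and let $y(x)$ be the maximizer that defines $h_\mu(c(x))$.

Fix a radius $R\ge\epsilon/L$. For a centre $\bar x$, define $X=\{x:\|x-\bar x\|\le R\}$ and
$$\mathcal L(x,y)=g(x)+y^\top c(x)+L\|x-\bar x\|^2-\omega(y),$$
$$P(x)=\max_{y\in\Omega}\mathcal L(x,y)=\Psi(x)+L\|x-\bar x\|^2,\qquad \Gamma=P(\bar x)-\min_XP.$$

The function $\mathcal L$ is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $(x^*,y^*)$ be its saddle point on $X\times\Omega$. Comparing both $P(x)$ and $P(x^*)$ with $\mathcal L(x,y^*)$ gives
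$$P(x)-P(x^*)\ge\tfrac L2\|x-x^*\|^2+\tfrac\mu2\|y(x)-y^*\|^2,\qquad x\in X.\tag{2.1}$$

**Proposition 2.3.** *If $\chi(\bar x)>\epsilon$, then $\Gamma\ge\epsilon^2/(24L)$.*

*Proof.* The convex function
$$\phi(s)=g(\bar x)+\nabla g(\bar x)^\top s+h_\mu(c(\bar x)+c'(\bar x)s)$$
satisfies $\phi(0)=P(\bar x)$ and $P(\bar x+s)\le\phi(s)+\frac32L\|s\|^2$. Since $\chi(\bar x)>\epsilon$, some $s$ with $\|s\|\le1$ has $\phi(s)\le\phi(0)-\epsilon/2$. For $\tau=\epsilon/(6L)\le\min\{1,R\}$, convexity gives
$$P(\bar x+\tau s)\le P(\bar x)-\frac{\tau\epsilon}2+\frac32L\tau^2=P(\bar x)-\frac{\epsilon^2}{24L}.\qquad\square$$

## 3. A lazy Jacobian method and complexity for minimax problem (1.1)

### 3.1 The inner iteration

We treat an old Jacobian $B$ implicitly, so that only the error $c'-B$ limits the step size.

**Proposition 3.1.** *Let $B$ be a known matrix with $\|c'(x)-B\|\le\beta$ on $X$. Then $O(1+\beta/\sqrt{L\mu})$ gradient evaluations give a point $x^+\in X$ with $P(x^+)\le P(\bar x)-\Gamma/2$.*

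*Proof.* For $z=(x,y)$, write $\omega(z)=\omega(y)$ and $|z|^2=z^\top\mathcal Dz$, where $\mathcal D=\operatorname{diag}(LI,\mu I)$. Let $Z=X\times\Omega$ and
$$V(z)=\big(\nabla g(x)+c'(x)^\top y+2L(x-\bar x),\,-c(x)\big),\qquad V_0(z)=(B^\top y,-Bx),\qquad V_1=V-V_0.$$
For $z,z'\in Z$, the two components of $V_1(z)-V_1(z')$ have norms at most $3L\|x-x'\|+\beta\|y-y'\|$ and $\beta\|x-x'\|$. Hence $\mathcal D^{-1}V_1$ is Lipschitz in the norm $|\cdot|$ with constant $\ell=3+\beta/\sqrt{L\mu}$.

Start from $z_0=(\bar x,y(\bar x))$. Given $z_j\in Z$, let $w_j\in Z$ solve
$$\big(V_0(w_j)+V_1(z_j)+\ell\mathcal D(w_j-z_j)\big)^\top(w_j-z)+\omega(w_j)-\omega(z)\le0\quad\text{for all }z\in Z.\tag{3.1}$$
This is the optimality condition of a strongly convex-concave problem whose data are known once $V_1(z_j)$ is known. Put
$$\tilde z_j=w_j-(\ell\mathcal D)^{-1}\big(V_1(w_j)-V_1(z_j)\big),$$
and let $z_{j+1}$ be the projection of $\tilde z_j$ onto $Z$ in the norm $|\cdot|$. Each iteration uses two gradient evaluations.

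We have $|\tilde z_j-w_j|\le|z_j-w_j|$. Therefore (3.1) gives, for $z\in Z$,
$$\begin{aligned}V(w_j)^\top(w_j-z)+\omega(w_j)-\omega(z)&\le\ell(z_j-\tilde z_j)^\top\mathcal D(w_j-z)\\&=\tfrac\ell2\big(|z_j-z|^2-|\tilde z_j-z|^2-|z_j-w_j|^2+|\tilde z_j-w_j|^2\big)\\&\le\tfrac\ell2\big(|z_j-z|^2-|z_{j+1}-z|^2\big).\end{aligned}$$

Let $(x^+,y^+)$ be the average of the first $\lceil6\ell\rceil$ points $w_j$. Summing, and using convexity and concavity of $\mathcal L$, we obtain
$$\mathcal L(x^+,y)-\mathcal L(x,y^+)\le\tfrac1{12}|z_0-z|^2,\qquad z=(x,y)\in Z.$$
Take $z=(x^*,y(x^+))$. The left side is at least $\Gamma^+:=P(x^+)-P(x^*)$. By (2.1) at $\bar x$ and at $x^+$, we have $|z_0-z|^2\le4(\Gamma+\Gamma^+)$. Hence $\Gamma^+\le\Gamma/2$. $\square$

### 3.2 Complexity for minimax problem (1.1)

**Algorithm 1.** Set $\hat x=x_0$ and $B=c'(x_0)$. For $k=0,1,\dots$:

1. If $\|x_k-\hat x\|>R$, set $\hat x=x_k$ and $B=c'(x_k)$.
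2. Compute $x_{k+1}=x^+$ by Proposition 3.1, with $\bar x=x_k$ and $\beta=2MR$.
3. If $\Psi(x_k)-\Psi(x_{k+1})<\epsilon^2/(48L)$, return $x_k$ and a maximizer of $y^\top c(x_k)+\|Cy\|^2$ over $\Omega$.

Define
$$T(R)=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{HR}{\sqrt{L\epsilon}}\Big),\qquad R_r=\sqrt{\frac rH}\,\frac{\epsilon^{3/4}}{L^{1/4}}.$$

**Theorem 3.2.** *Let $C$ be arbitrary and let Assumption 2.1 hold. An $\epsilon$ minimax critical point of (1.1) can be found with each of the following budgets.*

*(i) For any $R\ge\epsilon/L$: $O(T(R))$ gradient evaluations and $O(1+\Delta/(\epsilon R))$ Jacobian evaluations. The choice $R=\sqrt{L\epsilon}/H$ gives*
$$O\Big(\frac{L\Delta}{\epsilon^2}\Big)\ \text{gradients}\qquad\text{and}\qquad O\Big(1+\frac{H\Delta}{\sqrt L\,\epsilon^{3/2}}\Big)\ \text{Jacobians}.$$

*(ii) No Jacobian evaluations, and $O(T(R_r)+r)$ gradient evaluations.*

*(iii) If Assumption 2.2 also holds: no Jacobian evaluations, and $O(T_*)$ gradient evaluations, where*
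$$T_*=T(\min\{1,R_r\})=\frac{L\Delta}{\epsilon^2}+\min\Big\{\frac{\sqrt{rH}\,L^{1/4}\Delta}{\epsilon^{7/4}},\ \frac{H\sqrt L\,\Delta}{\epsilon^{5/2}}\Big\}.\tag{3.2}$$

*Proof.* (i) In step 2, every point of $X$ is within $2R$ of $\hat x$, so $\beta=2MR$ is valid. Proposition 3.1 gives
$$d_k:=\Psi(x_k)-\Psi(x_{k+1})\ge L\|x_{k+1}-x_k\|^2+\Gamma/2.$$
By Proposition 2.3, the returned point satisfies $\chi(x_k)\le\epsilon$.

The sum of the $d_k$ is at most $\Delta+\epsilon/2\le2\Delta$. Thus there are at most $1+96L\Delta/\epsilon^2$ iterations. Each uses $O(1+HR/\sqrt{L\epsilon})$ gradient evaluations, because $\beta/\sqrt{L\mu}=2HR/\sqrt{L\epsilon}$.

In every iteration but the last,
$$d_k\ge\max\Big\{L\|x_{k+1}-x_k\|^2,\frac{\epsilon^2}{48L}\Big\}\ge\frac\epsilon7\|x_{k+1}-x_k\|.$$
The path to the returned point therefore has length at most $14\Delta/\epsilon$. It advances by more than $R$ between two updates of $B$, which gives the Jacobian count.

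(ii) Since $H\le L$, we have $R_r\ge(\epsilon/L)^{3/4}\ge\epsilon/L$. Use $R=R_r$ and compute each $B$ from $r+1$ gradient evaluations. The additional cost is $O(r+r\Delta/(\epsilon R_r))$, and $r\Delta/(\epsilon R_r)$ equals the second term of $T(R_r)$.

(iii) If $R_r\le1$, then $r\le r\Delta/(\epsilon R_r)$, and (ii) applies. Otherwise run steps 2 and 3 with $B=0$, $\beta=M$ and $R=1$. This costs $O(T(1))$. $\square$

**Remark 3.3.** If $C$ has orthogonal columns, then $h^*$ is constant on $\Omega$. In that case (3.1) is a quadratic saddle point problem over a ball and a box, and the final maximizer is explicit. For general $C$ the final maximization is NP-hard, and the theorem bounds evaluations only.

**Remark 3.4.** Combining smoothing with inexact proximal steps follows [8], and the $\epsilon^{-5/2}$ branch of (3.2) recovers the rate obtained there. The inner iteration is Tseng's splitting [14], used as in methods for saddle point problems under similarity [1, 9]. Reusing derivatives goes back to the chord and Shamanskii methods; see [5] for lazy Hessians and [15] for Jacobian snapshots in stochastic prox-linear methods. To our knowledge, the Jacobian count in (i) and the $\epsilon^{-7/4}$ term are new.

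## 4. Lower bounds for minimax problem (1.1)

We use the zero-chain and resisting oracle technique of Carmon, Duchi, Hinder and Sidford [2]. The idea of lengthening each link by an inner chain comes from [10, 16]. Our inner chains are bilinear, like those in [12, 13].

The new difficulty is that the chain is much longer than $r$. We divide it into $S$ stages of $W$ links, each link taking about $N$ evaluations. A scalar clock switches the stages on and off, so that they can share the same $r$ dimensions. Switching a stage off could raise the objective and create a critical point. Slowly decaying memory terms prevent this, and the chain is designed so that they occupy few dimensions.

The auxiliary notation of this section is independent of that in §§2 and 3. Let $p=\lfloor r/2\rfloor$. Fix positive integers $N,W,S$ and a real number $E$ such that
$$N\sqrt E\le W\le E,\qquad 11NW+\Lambda^2E/W\le p,\qquad\text{where }\Lambda=1+\ln W.\tag{4.1}$$

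Kashin's theorem [7] gives an absolute constant $\kappa$ and a linear map $\mathcal K:\mathbb R^p\to\mathbb R^r$ with
$$\|z\|\le\bar h(z):=\|\mathcal Kz\|_1\le\sqrt r\|\mathcal Kz\|\le\kappa\|z\|.\tag{4.2}$$

### 4.1 A chain function

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$\rho(s)=\int_0^s\min\{1,\max\{0,\tau\}\}\,d\tau,\qquad \nu(s)=\rho(s+2)-\rho(s-1).$$
Then $s-\frac12\le\rho(s)\le\max\{s,0\}$. The function $\nu$ is nondecreasing, takes values in $[0,3]$, and has $\nu'=1$ on $[-1,1]$.

For $a,b\in\mathbb R^W$ and $\xi\in\mathbb R$, put $b_0=Y_0=1$ and
$$q_i=a_i+2\sigma(b_{i-1})-\rho(b_i-1),\qquad \alpha_i=\frac{\rho(q_i)}W,\qquad\bar\alpha_i=\frac{2\rho(-q_i-1)}W,$$
$$Y_i=1+(e^{\alpha_i}Y_{i-1}-1)e^{-\bar\alpha_i},\qquad G(a,b,\xi)=2W\ln Y_W+\sigma(b_W)\nu(\xi).$$
Write $\partial_i=\partial/\partial a_i+\partial/\partial b_i$.

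**Lemma 4.1.** *The function $G$ has the following properties.*

*(a) $\|\nabla G\|=O(\sqrt W)$, and $\nabla G$ is $O(1)$-Lipschitz.*

*(b) $0\le G\le15W+2\max_{0\le j\le W}\sum_{i>j}(a_i-b_i)$.*

*(c) $a^\top\nabla_aG+b^\top\nabla_bG\le O(W+\sqrt W\|a-b\|)$.*

*(d) $\partial_iG\ge0$, with equality if $b_i\ge2$. If $b_W<1$ and all $a_j\ge-1$, then $\partial_iG\ge2$ for some $i$.*

*(e) $\partial G/\partial b_i=0$ if $b_i=0$; $\partial G/\partial a_i=0$ if $b_{i-1}=a_i=b_i=0$; and $\partial G/\partial\xi=0$ if $b_W=0$.*

*Proof.* All $Y_i$ are at least $1$. As a function of $Y_i$, the number $Y_W$ is affine, with a nonnegative constant term and slope $\Pi_i=\exp\sum_{j>i}(\alpha_j-\bar\alpha_j)$. Hence
$$\frac{\partial Y_W}{\partial\alpha_i}=Y_{i-1}\Pi_{i-1}\in[0,Y_W],\qquad\frac{\partial Y_W}{\partial\bar\alpha_i}=-(Y_i-1)\Pi_i\in[-Y_W,0].$$
In particular, $\partial G/\partial q_i\in[0,4]$, and this derivative vanishes at $q_i=0$. Together with $\sigma(0)=\sigma'(0)=\rho'(-1)=0$, this proves (e).

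(a) Order the variables as $\alpha_1,\bar\alpha_1,\alpha_2,\dots$. Differentiating either displayed expression in the same or a later variable multiplies it by $\pm1$. So the first and second partial derivatives of $\ln Y_W$ are bounded by $1$ and $2$. As a function of the $2W$ nonnegative variables $(W\alpha,W\bar\alpha)$, the function $W\ln Y_W$ therefore has partial derivatives bounded by $1$ and Hessian norm at most $4$. The variables $W\alpha_i,W\bar\alpha_i$ depend only on $(b_{i-1},a_i,b_i)$, with bounded and $O(1)$-Lipschitz gradients. The chain rule proves (a).

(b) Let $\Gamma$ be the maximum in (b). With $\bar\alpha_0=\infty$, we have
$$Y_W=\sum_{j=0}^W(1-e^{-\bar\alpha_j})\Pi_j,\qquad W(\alpha_i-\bar\alpha_i/2)\le q_i+\tfrac32\le a_i-b_i+5.$$
Using $1-e^{-s}\le2(1-e^{-s/2})$ and telescoping,
$$Y_W\le2e^{5+\Gamma/W}\sum_{j=0}^W(1-e^{-\bar\alpha_j/2})\,e^{-\sum_{i>j}\bar\alpha_i/2}=2e^{5+\Gamma/W}.$$
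Taking logarithms proves (b).

(c) The derivative of $q_i$ in the direction $(a,b)$ is
$$a_i+2\sigma'(b_{i-1})b_{i-1}-\rho'(b_i-1)b_i\le a_i-b_i+O(1).$$
Multiply by $\partial G/\partial q_i\in[0,4]$ and sum. The last term of $G$ contributes $O(1)$.

(d) The numbers $\partial_iq_i=1-\rho'(b_i-1)$ and $\sigma'(b_i)$ are nonnegative and vanish for $b_i\ge2$. This gives the first claim. For the second, take the largest $i\le W$ with $b_{i-1}\ge1$. For $j\ge i$ we have $b_j<1$, so $q_j\ge-1$ and $\bar\alpha_j=0$. Hence $Y_W=Y_{i-1}\Pi_{i-1}$. Also $q_i\ge1$, so $\partial G/\partial q_i=2$, while $\partial_iq_i=1$. $\square$

### 4.2 The hard function

*Inner chains.* Let $\Sigma$ be the $2N\times2N$ lower shift matrix and $A=N(I-\Sigma)$. Since $z^\top Az\ge0$, we have $\|(I+\gamma A)^{-1}\|\le1$ for $\gamma\in[0,1]$. The vector
$$\zeta_\gamma=\gamma\sqrt N(I+\gamma A)^{-1}e_1$$
has $j$th entry $N^{-1/2}(\gamma N/(1+\gamma N))^j$. Thus $\zeta_0=0$, $\|\zeta_\gamma\|\le\sqrt2$, and all entries of $\zeta_1$ are at least $e^{-2}N^{-1/2}$.

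We can therefore choose $\beta\in\mathbb R^{2N}$, supported on the last $N$ coordinates, with $\beta^\top\zeta_1=1$ and $\|\beta\|\le8$. Put $\hat\beta=(I+A)^{-\top}\beta$. Then
$$\|\hat\beta\|\le8,\qquad\hat\beta^\top A=(\beta-\hat\beta)^\top,\qquad\sqrt N\hat\beta^\top e_1=1.\tag{4.3}$$

*Frames.* For $k=1,\dots,S$, let $U_k=(U_{k1},\dots,U_{kW})$ have orthonormal columns, with blocks $U_{ki}\in\mathbb R^{p\times2N}$. Let $\psi_1,\dots,\psi_W$ be the orthonormal sine basis of $\mathbb R^W$,
$$\psi_l(i)=\sqrt{2/W}\,\sin\big(s_l(i-\tfrac12)\big),\qquad s_l=\pi(l-\tfrac12)/W.$$
It satisfies
$$\Big|\sum_{i>j}\psi_l(i)\Big|=\sqrt{\frac2W}\,\frac{|\cos js_l|}{2\sin(s_l/2)}\le\lambda_l:=\frac{\sqrt{2W}}l.\tag{4.4}$$
Define memory directions and their lifetimes by
$$d_{kl}=\sum_i\psi_l(i)U_{ki}\hat\beta,\qquad m_l=\Big\lceil\frac EW\min\Big\{1,\frac\Lambda l\Big\}\Big\rceil.$$
For fixed $k$, the $d_{kl}$ are orthogonal and have norm at most $8$. We require that
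$$U_j^\top d_{kl}=0\qquad\text{whenever }k<j\le k+m_l.\tag{4.5}$$

*Variables and gates.* The variables are a clock $t\in\mathbb R$, flags $\xi\in\mathbb R^S$, and $w=(a,v)$. Here $a=(a_1,\dots,a_S)$ with $a_k\in\mathbb R^W$, and $v\in\mathbb R^p$. Put $\xi_0=3W$, $\xi_{S+1}=0$ and $\tau_k=t/W-5k$. The gates are
$$\begin{aligned}\pi_k&=\sigma(\xi_k/W-2),\\ \gamma_k&=\sigma(\xi_{k-1}/W-1)\,\sigma(\tau_k)\,\sigma(5-\tau_k),\\ \eta_k&=\pi_{k-1}\,\sigma(\tau_k-1)\,\big(1-\sigma(\tau_k-3)\big),\\ \theta_{kl}&=\pi_k\,\sigma(\tau_k-3)\,\big(1-\sigma((\tau_k-4)/(5m_l))\big),\\ \theta_0&=1-\sigma(\|w\|/W-80).\end{aligned}$$
At most one $\gamma_k$ is nonzero, and $\eta_k>0$ implies $\gamma_k=1$. Set
$$u=v+\sum_k\gamma_k\sum_iU_{ki}\big(AU_{ki}^\top v-\sqrt N\,a_{ki}e_1\big),\qquad b_{ki}=\beta^\top U_{ki}^\top v,$$
$$G_k=G(a_k,b_k,\xi_k),\qquad P_{kl}=2\lambda_l\sqrt{\lambda_l^2+(d_{kl}^\top u)^2}.$$
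For fixed $(t,\xi)$, both $u$ and $b$ are linear in $w$.

If $\gamma_k=1$, then (4.3) gives $\hat\beta^\top U_{ki}^\top u=b_{ki}-a_{ki}$. By Lemma 4.1(b) and (4.4),
$$\gamma_k=1\quad\Longrightarrow\quad\|b_k-a_k\|\le8\|u\|\quad\text{and}\quad G_k\le15W+\sum_lP_{kl}.\tag{4.6}$$

*Memory estimates.* Call $(k,l)$ **live** if $3<\tau_k<4+5m_l$. For all other pairs, $\theta_{kl}$ and its derivatives vanish. If $(k,l)$ is live, then $\tau_j>0$ implies $j\le k+m_l$, and $\gamma_j\ne0$ implies $j\ge k$. So by (4.5) the live directions are pairwise orthogonal, and
$$d_{kl}^\top u=(1-\gamma_k)d_{kl}^\top v+\gamma_k\psi_l^\top(b_k-a_k)\qquad\text{for live }(k,l).\tag{4.7}$$

For each $l$, at most $2m_l$ pairs are live. Hence
$$\sum_{\rm live}\lambda_l^2=O(E),\qquad\sum_{\rm live}\frac{\lambda_l^2}{(m_lW)^2}\le\frac4E\sum_{l\le W}\Big(\frac1{l^2}+\frac1{l\Lambda}\Big)=O(1/E).\tag{4.8}$$
The Cauchy–Schwarz inequality now gives
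$$\sum_{\rm live}P_{kl}=O(E+\sqrt E\|u\|),\qquad\sum_{\rm live}\frac{P_{kl}}{m_lW}=O\Big(1+\frac{\|u\|}{\sqrt E}\Big).\tag{4.9}$$

*The objective.* Define $\omega_0,\omega_1$ by $\omega_0(0)=\omega_1(0)=0$ and
$$\omega_0'(\tau)=2\sigma(\tau-2)-1,\qquad\omega_1'(\tau)=\sigma(\tau-2)-\sigma(\tau-7).$$
Then $\omega_0\ge-3$ and $0\le\omega_1\le5$. With sums over $1\le k\le S$, let
$$\begin{aligned}\Phi_1&=W\omega_0(\tau_1)-2W\sum_k\pi_k\,\omega_1(\tau_k),\\ \Phi_2&=\sum_k\big[\rho(-\xi_k)-\rho(\xi_k)+\rho(\xi_k-3W)\big]-\sum_k\sigma(\xi_{k+1})\nu(\xi_k),\\ \Phi_3&=\sum_k\eta_kG_k+\sum_{k,l}\theta_{kl}P_{kl}.\end{aligned}$$
We have $w^\top\nabla_wP_{kl}\le P_{kl}$. Thus Lemma 4.1(b),(c), (4.6) and (4.9) give an absolute constant $K_0\ge1$ with
$$\max\{\Phi_3,\ w^\top\nabla_w\Phi_3\}\le K_0(E+\sqrt E\|u\|).\tag{4.10}$$
Finally, for large absolute constants $K_1,K_2$ chosen in §4.3, set
$$\bar g=K_1\Phi_1+\Phi_2-\theta_0\Phi_3+\sum_{k,i}\rho(|a_{ki}|)+K_2\max\{\|w\|-40W,0\}^2,$$
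$$\bar c=2K_0\sqrt E\,\theta_0u,\qquad\bar\varphi=\bar g+\bar h\circ\bar c.$$

**Lemma 4.2.** *The following bounds hold for all frames that satisfy (4.5).*

*(a) $\nabla\bar g$ is $O(1)$-Lipschitz, $\|\nabla(\theta_0\Phi_3)\|=O(W)$, and $\bar g\ge-O(SW+W^2)$.*

*(b) $\|\bar c\|=O(NW\sqrt E)$, $\|\bar c'\|=O(N\sqrt E)$, and $\bar c'$ is $O(N\sqrt E/W)$-Lipschitz.*

*(c) $\bar\varphi(0)-\inf\bar\varphi=O(SW+E)$.*

*Proof.* The first derivatives of $\bar g$ and $\bar c$ are locally Lipschitz, so it suffices to bound second derivatives almost everywhere. Say that a map has *size* $s$ if its $j$th derivative is $O(sW^{-j})$ on $\{\|w\|\le81W\}$ for $j=0,1,2$. Every gate has size $1$, and multiplication by a gate preserves size. The map $u$ has size $NW$. Since $\theta_0$ vanishes outside this region, (b) follows.

By Lemma 4.1, $G_k$ has size $W^2$. So does $\sum_k\eta_kG_k$, because at most one term is nonzero.

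By (4.7) and orthogonality, the vector $(d_{kl}^\top u)_{\rm live}$ has size $W$. The first two derivatives of $P_{kl}$ with respect to $d_{kl}^\top u$ are bounded by $2\lambda_l$ and $2$. Along any unit direction, (4.8) therefore gives
$$\sum_{\rm live}P_{kl}=O(W^2),\qquad\sum_{\rm live}|P_{kl}'|=O(\sqrt E),\qquad\sum_{\rm live}|P_{kl}''|=O(1+\sqrt E/W).$$
Since $\sqrt E\le W$, the product rule shows that $\theta_0\Phi_3$ has size $W^2$.

The Hessian of $\Phi_1$ has bounded entries, and at most four nonzero entries off the diagonal. The Hessian of $\Phi_2$ is tridiagonal with bounded entries. The last two terms of $\bar g$ are nonnegative and have $O(1)$-Lipschitz gradients. Also $\Phi_1,\Phi_2\ge-O(SW)$. This proves (a).

By (4.2) and (4.10), $\theta_0\Phi_3\le K_0E+\bar h(\bar c)$. Together with $\bar\varphi(0)=5K_1W$, this proves (c). $\square$

### 4.3 Critical points of the hard function

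At a given point, put $\phi(s)=\nabla\bar g^\top s+\bar h(\bar c+\bar c's)-\bar h(\bar c)$.

**Proposition 4.3.** *There are absolute constants $K_1,K_2,\epsilon_0>0$ such that $\min_{\|s\|\le E}\phi(s)<-\epsilon_0E$ at every point with $\xi_S=0$.*

*Proof.* Let $\epsilon_0\le1/80$, and suppose that $\phi(s)\ge-\epsilon_0E$ whenever $\|s\|\le E$. By (4.2) and homogeneity,
$$|\nabla\bar g^\top s|\le\epsilon_0\|s\|+\kappa\|\bar c's\|\qquad\text{for all }s.\tag{4.11}$$

*Step 1: $\|w\|<80W$.* Otherwise take $s=(0,0,w)$. Lemma 4.2 gives
$$\nabla\bar g^\top s\ge(80K_2W-O(W))\|w\|,\qquad\|\bar c's\|=O(W)\|w\|.$$
The implied constants do not involve $K_1$ or $K_2$, so this contradicts (4.11) for large $K_2$. Thus $\theta_0=1$ near the point, and
$$u's=0\quad\Longrightarrow\quad|\nabla\bar g^\top s|\le\epsilon_0\|s\|.\tag{4.12}$$

*Step 2: $\|u\|\le2\sqrt E$.* The direction $s=-(0,0,w)/80$ satisfies $\|s\|\le E$ and $\bar c's=-\bar c/80$. The last two terms of $\bar g$ have nonpositive derivatives along $s$. By (4.10),
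$$-80\epsilon_0E\le80\phi(s)\le K_0(E+\sqrt E\|u\|)-2K_0\sqrt E\|u\|,$$
and the claim follows.

*Step 3: $\|w\|<40\sqrt E$.* Let $\mathcal M=\partial u/\partial v$ and $Za=\sum_{k,i}a_{ki}U_{ki}\zeta_{\gamma_k}$. Then $u=\mathcal M(v-Za)$ and $\|\mathcal M^{-1}\|\le1$. The columns of $Z$ are orthogonal and have norm at most $\sqrt2$.

A direction $s=(0,0,\tilde a,Z\tilde a)$ leaves $u$ fixed and has $\|s\|\le\sqrt3\|\tilde a\|$. If $\eta_k>0$, it changes $b_k$ by $\tilde a_k$. Writing $[\,\cdot\,]$ for projection onto $[-1,1]$, we get
$$\nabla\bar g^\top s=\sum_{k,i}\tilde a_{ki}\big([a_{ki}]-\eta_k\partial_iG_k\big)+\varsigma\,(a^\top\tilde a+v^\top Z\tilde a).\tag{4.13}$$
Here $\varsigma\ge0$ comes from the last term of $\bar g$ and vanishes when $\|w\|\le40W$.

Set $\tilde a_{ki}=0$ if $\eta_k>0$, $a_{ki}>0$ and $b_{ki}<2$. Set $\tilde a_{ki}=a_{ki}$ otherwise. By Lemma 4.1(d), $\tilde a_{ki}\eta_k\partial_iG_k\le0$. Moreover,
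$$a^\top\tilde a+v^\top Z\tilde a=\|\tilde a\|^2+\|Z\tilde a\|^2+(\mathcal M^{-1}u)^\top Z\tilde a\ge\|\tilde a\|^2-E.$$
If $\|\tilde a\|\ge\sqrt E\ge1$, then (4.13) is at least $\sum\min\{\tilde a_{ki}^2,|\tilde a_{ki}|\}\ge\|\tilde a\|$, contrary to (4.12). So $\|\tilde a\|<\sqrt E$.

The omitted entries belong to a single $k$ and satisfy $0<a_{ki}<2+|a_{ki}-b_{ki}|$. By (4.6),
$$\|a\|\le\sqrt E+2\sqrt W+16\sqrt E\le19\sqrt E,\qquad\|v\|\le\sqrt2\|a\|+\|u\|\le29\sqrt E.$$
This proves the claim. In particular, the last term of $\bar g$ vanishes near the point.

*Step 4: frozen derivatives.* Change one of $t,\xi_1,\dots,\xi_S$ at unit rate, and change $v$ so that $u's=0$. Since $\|\mathcal M^{-1}\|\le1$, the rate of change of $v$ is $O(N\|w\|/W)=O(1)$. It is zero unless $0<\gamma_k<1$ for some $k$, and in that case all $\eta_j$ vanish.

The derivative of $\bar g$ in this direction therefore equals the partial derivative computed with $a$, $b$ and $u$ held fixed. We call it the *frozen* derivative. For small enough $\epsilon_0$, (4.12) shows that every frozen derivative has absolute value less than $1$.

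*Step 5: the flags.* Each of $K_1\Phi_1$, the bracket in $\Phi_2$, the remaining terms of $\Phi_2$ and the terms of $-\Phi_3$ has a nonpositive frozen $\xi_j$-derivative. The bracket has derivative $-1$ on $(-\infty,-1]\cup[1,3W]$. Hence either $|\xi_j|<1$ or $\xi_j>3W$.

If $|\xi_j|<1$, then $\nu'(\xi_j)=1$. This forces $\sigma(\xi_{j+1})<1$, and so $|\xi_{j+1}|<1$. Since $\xi_S=0$, there is a first index $k\ge1$ with $|\xi_k|<1$. We have $\pi_j=1$ for $j<k$ and $\pi_j=0$ for $j\ge k$.

*Step 6: the clock.* For these flags, telescoping gives $\partial\Phi_1/\partial t=2\sigma(\tau_k-2)-1$.

Suppose $\tau_k\ge3$. Then no gate $\eta_j$ or $\theta_{jl}$ has a positive $t$-derivative. The frozen $t$-derivative of $\bar g$ is thus at least $K_1$, contrary to Step 4.

Suppose $\tau_k\le2$. A gate in $\Phi_3$ can decrease in two ways.

- The gates $\theta_{jl}$ with $\tau_j\ge4$ decrease at rate $O(1/(m_lW))$. By (4.9) and Step 2, their total contribution to the derivative of $\Phi_3$ is at least $-O(1)$.
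- One gate $\eta_j$ may decrease, with $3<\tau_j<4$ and hence $j<k$. Then $\gamma_j=1$, and $\theta_{jl}=1-\eta_j=\sigma(\tau_j-3)$ for every $l$. By (4.6), these gates together contribute
$$W^{-1}\sigma'(\tau_j-3)\Big(\sum_lP_{jl}-G_j\Big)\ge-O(1).$$

The frozen $t$-derivative of $\bar g$ is therefore at most $-K_1+O(1)$. This contradicts Step 4 for large $K_1$.

*Step 7: the chain.* We are left with $2<\tau_k<3$, so $\eta_k=1$. We must have $b_{kW}<1$, since otherwise the last term of $G_k$ makes the frozen $\xi_k$-derivative at most $-1$.

Apply (4.12) and (4.13) with $\tilde a$ a coordinate vector. This gives $\big|[a_{ki}]-\partial_iG_k\big|<1$ for every $i$. As $\partial_iG_k\ge0$, it follows that $a_{ki}>-1$ and $\partial_iG_k<2$ for every $i$. This contradicts Lemma 4.1(d). $\square$

### 4.4 Complexity of deterministic algorithms

We hide $\xi$ and $a$ by writing $(\xi,a)=V^\top z$, where $V$ has orthonormal columns and $z$ has sufficiently large dimension. The variables are now $(t,z,v)$. Lemma 4.2 and Proposition 4.3 remain valid.

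A gradient query consists of a point and a vector $y\in\mathbb R^p$. It returns $\bar g$, $\nabla\bar g$, $\bar c$ and $\bar c'^\top y$. A Jacobian query returns $\bar c'$ as well.

**Proposition 4.4.** *Let a deterministic algorithm make at most $Q$ gradient queries and $J$ Jacobian queries, where $J+Q/(NW)<S$. There are $V$ and frames satisfying (4.5) for which its output has $\xi_S=0$.*

*Proof.* We fix the columns stage by stage while the algorithm runs. In stage $k$, list the following *items* for $i=1,\dots,W$ in turn:

- the column of $V$ for $a_{ki}$;
- the first $N$ columns of $U_{ki}$, as $N$ separate items;
- the last $N$ columns of $U_{ki}$, as one item.

End the list with the column of $V$ for $\xi_k$. The list has between $NW$ and $4NW$ items. At a gradient query we fix the next item. At a Jacobian query we fix all remaining items of the current stage.

A new column of $V$ is taken orthogonal to the previous columns and to the $z$-parts of all queries so far, including the present one.

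A new column of $U_k$ is taken orthogonal to the previous columns of $U_k$, and to the vectors $v,y$ of all queries so far in stage $k$, including the present one. It is also taken orthogonal to all $d_{jl}$ with $j<k\le j+m_l$. The number of conditions is less than
$$2NW+8NW+\sum_lm_l\le11NW+\Lambda^2E/W\le p.$$
So the choice is possible, and (4.5) holds.

We check that each answer depends only on the items fixed so far. A query in stage $k$ has $\xi_j=0$ for $j\ge k$, and $a_j=0$ for $j>k$. Near the query, $\pi_j=0$ for $j\ge k$, and $\gamma_j=\eta_j=0$ for $j>k$. By (4.7), the nonzero memory terms involve only completed stages. The $\xi_j$-derivatives of $\Phi_1$ and $\Phi_2$ vanish for $j\ge k$. The $a_{ji}$-derivatives of $\rho(|a_{ji}|)$ and of the functions of $\|w\|$ vanish where $a_{ji}=0$. This settles Jacobian queries.

For a gradient query, call an item *old* if it was fixed before the query. The coordinates of $z,v,y$ along all other items of stage $k$ vanish. Since $A$ is lower bidiagonal, $AU_{ki}^\top v-\sqrt Na_{ki}e_1$ is supported on the old items and the new one, and $A^\top U_{ki}^\top y$ is supported on old items. The $a_{ki}$-derivative of $y^\top u$ is $-\gamma_k\sqrt Ne_1^\top U_{ki}^\top y$, which vanishes unless the first column of $U_{ki}$ is old.

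Finally, $b_{ki}=0$ until the last $N$ columns of $U_{ki}$ are old. By Lemma 4.1(e), $\nabla G_k$ involves only the old items and the new one. All answers are therefore consistent with later choices.

Completing a stage takes a Jacobian query or at least $NW$ gradient queries. So stage $S$ is not completed. Fix the remaining items by the same rules, taking the remaining columns of $V$ orthogonal to the $z$-part of the output as well. Then $\xi_S=0$ at the output. $\square$

**Theorem 4.5.** *There is an absolute constant $K$ with the following property. Let $H\le L_0$ and $\epsilon\le\min\{L,\Delta\}/K$. Let $m=r+1$, $C=(I_r,0)^\top$, $x_0=0$, and let $n$ be sufficiently large. Suppose that a deterministic algorithm finds an $\epsilon$ minimax critical point for every $F$ satisfying Assumptions 2.1 and 2.2, using at most $Q$ gradient evaluations and $J$ Jacobian evaluations. If*
$$r\le\sqrt{L/\epsilon}\qquad\text{or}\qquad r\ge K\sqrt{L/\epsilon}\,\ln^2(L/\epsilon),$$
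*then*
$$Q+J\gtrsim T(R),\qquad\text{where }R=\min\Big\{1,\ R_r,\ \frac\Delta{\epsilon J}\Big\}.\tag{4.14}$$
*In particular, $Q\gtrsim T_*$ when $J=0$. For the remaining values of $r$, (4.14) holds with its right side divided by $\ln(L/\epsilon)$.*

*Proof.* Given functions $g_0$ and $c$ with $g_0-\|c\|^2/4$ bounded below, take a large constant $B_0$ and set
$$F=\Big(-\tfrac12c,\ \sqrt{B_0+g_0-\|c\|^2/4}\Big).\tag{4.15}$$
Then $g=B_0+g_0$, $-2C^\top F=c$ and $h(z)=\delta\|z\|_1+r\delta^2$. A gradient evaluation is determined by $g_0,c,\nabla g_0,c'^\top y$. A Jacobian evaluation is determined by $g_0,c,\nabla g_0,c'$.

By [2, Theorem 1], a deterministic first order algorithm needs $\gtrsim L_0\Delta\epsilon^{-2}$ evaluations to reach $\|\nabla g_0\|\le\epsilon$, over functions in high dimension with $L_0$-Lipschitz gradient and initial gap at most $\Delta$. Taking $c=0$, and using $L\le2L_0$, we get $Q+J\gtrsim L\Delta\epsilon^{-2}$.

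Put $N_*=HR/\sqrt{L\epsilon}$, so that $T(R)=(1+N_*)L\Delta\epsilon^{-2}$. Since $R\le R_r$, we have $N_*\le\sqrt r(\epsilon/L)^{1/4}$. The preceding bound thus proves all claims for $r<K\sqrt{L/\epsilon}\ln^2(L/\epsilon)$. It also proves (4.14) when $N_*$ is bounded by an absolute constant. We may therefore assume that $r\ge K\sqrt{L/\epsilon}\ln^2(L/\epsilon)$ and that $N_*$ is large.

Use (4.15) with
$$g_0(x)=\frac\epsilon{\epsilon_0E}\,\bar g(Ex),\qquad c(x)=\frac\epsilon{\epsilon_0E\delta}\,\mathcal K\bar c(Ex).$$
By Lemma 4.2, $B_0$ can be chosen independently of $V$ and the frames. Each evaluation can then be simulated by one query of the same type in Proposition 4.4. By Proposition 4.3, $\chi(x)>\epsilon$ whenever $\xi_S=0$.

Lemma 4.2, (4.2) and $W\le E$ give an absolute constant $K_3\ge1$ such that
$$\operatorname{Lip}\nabla g\le K_3\epsilon E,\qquad D\max\{\|c'\|,\operatorname{Lip}c'\}\le K_3\epsilon E\,\frac{N\sqrt E}W,$$
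$$\varphi(0)-\inf\varphi\le K_3\epsilon(1+SW/E).$$
For a small absolute constant $\epsilon_1>0$, choose
$$E=\frac{L_0}{K_3\epsilon},\qquad W=\lfloor\epsilon_1RE\rfloor,\qquad N=\Big\lfloor\frac{HW}{L_0\sqrt E}\Big\rfloor,\qquad S=\Big\lfloor\frac{\Delta E}{2K_3\epsilon W}\Big\rfloor.$$
For $K\ge2K_3$ we have $E\ge1$, and the three bounds above give Assumptions 2.1 and 2.2.

We have $RE\ge HR\sqrt E/L_0\asymp N_*$, and $N_*$ is large. Hence $W\asymp RE$ and $N\asymp N_*$ are positive integers. Also
$$\frac{\Delta E}{2K_3\epsilon W}\ge\frac{\max\{1,J\}}{2K_3\epsilon_1},$$
so $S>2J$ and $SW\asymp\Delta E/\epsilon$ for small $\epsilon_1$.

It remains to verify (4.1). The inequalities $N\sqrt E\le W\le E$ follow from $H\le L_0$ and $R\le1$. The bound $R\le R_r$ and the hypothesis on $r$ give
$$NW\le\frac{\epsilon_1^2HR_r^2E^{3/2}}{L_0}\le\epsilon_1^2r,\qquad\frac{\Lambda^2E}W\le\Lambda^2\sqrt E\le\frac{4r}K.$$
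Thus (4.1) holds for small $\epsilon_1$ and large $K$.

By Proposition 4.4, a successful algorithm satisfies $J+Q/(NW)\ge S$. Therefore
$$Q\ge\tfrac12SNW\gtrsim N_*L\Delta\epsilon^{-2}\gtrsim T(R).\qquad\square$$

**Remark 4.6.** The hard problems also satisfy the hypotheses of [4]. The matrix $C$ has orthonormal columns. The function $q=g_0-\|c\|^2/4$ is bounded below and has a Lipschitz gradient, so $\|\nabla q\|^2\le2\operatorname{Lip}(\nabla q)(q-\inf q)$. Hence the Lipschitz constant of $\nabla\sqrt{B_0+q}$ tends to zero as $B_0\to\infty$, and $F'$ is $M$-Lipschitz for large $B_0$. The residual of these problems may be large, since Assumption 2.1 bounds only the initial gap.

## 5. Conclusion

Reusing Jacobians reduces the gradient complexity of the robust nonlinear least squares problem (1.1) to (3.2), for every matrix $C$. For $H\le L_0$ and large $n$, this bound is optimal among deterministic algorithms, apart from one logarithmic factor in a narrow range of $r$.

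When $L,H,\Delta$ are of order one, there are three regimes. The complexity is $\epsilon^{-2}$ for $r\le\epsilon^{-1/2}$, it is $\sqrt r\,\epsilon^{-7/4}$ for $\epsilon^{-1/2}\le r\le\epsilon^{-3/2}$, and it is $\epsilon^{-5/2}$ for larger $r$. If $r$ is large and $O(\epsilon^{-2})$ gradients are allowed, then order $\epsilon^{-3/2}$ Jacobians are necessary and sufficient. We have not proved corresponding lower bounds for randomized algorithms or for $H>L_0$.

## References

1. A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov, Distributed saddle-point problems under similarity, arXiv:2107.10706 (2021).
2. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
3. C. Cartis, N. I. M. Gould and Ph. L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, *SIAM J. Optim.* 21 (2011).
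4. X. Chen and C. T. Kelley, Robust solutions of nonlinear least squares problems via min-max optimization, arXiv:2402.12679 (2024).
5. N. Doikov, E. M. Chayti and M. Jaggi, Second-order optimization with lazy Hessians, arXiv:2212.00781 (2022).
6. D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.* 178 (2019).
7. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
8. W. Kong and R. D. C. Monteiro, An accelerated inexact proximal point method for solving nonconvex-concave min-max problems, *SIAM J. Optim.* 31 (2021).
9. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari, Optimal gradient sliding and its application to distributed optimization under similarity, arXiv:2205.15136 (2022).
10. H. Li, Y. Tian, J. Zhang and A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, arXiv:2104.08708 (2021).
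11. Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).
12. Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).
13. S. Pan, T. Zheng and J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235 (2026).
14. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000).
15. J. Zhang and L. Xiao, Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization, arXiv:2004.04357 (2020).
16. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He, The complexity of nonconvex-strongly-concave minimax optimization, arXiv:2103.15888 (2021).
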